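\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Saddle point iterations with variable inner solvers]{Sharp Convergence Conditions for Saddle Point Iterations with Variable Schur Complement Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iteration of Bank, Welfert and Yserentant (BWY) for symmetric saddle point systems is analyzed when its Schur complement solver changes from step to step, as it does when conjugate gradients are used. The solver for the $(1,1)$ block is fixed and symmetric, with error spectrum in $[0,\delta]$. The Schur complement solver reduces the energy error by a factor $\gamma<1$ and does not overcorrect; every Galerkin method has the latter property. All such iterations converge if and only if $\gamma^2\delta(2+3\delta)<1$, and their worst-case convergence factor is determined exactly. For a class of inexact Uzawa methods the exact condition is $4\gamma^2\delta^2<(1-\delta^2)^2(1+2\delta^2)$. If the Galerkin space of the BWY method contains one sum of earlier corrections, discounted by a factor $\beta$, then convergence holds for every $\gamma<1$ if and only if $\delta\le 1/(2-\beta)$. The examples that prove sharpness change the inner preconditioner between outer steps.
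\end{abstract}

\maketitle

\section{Introduction}
Mixed finite element methods and constrained minimization lead to linear systems of the form
\begin{equation}\label{system}
\begin{pmatrix} A & B\T\\ B & -C\end{pmatrix}
\begin{pmatrix} u\\ p\end{pmatrix}=\begin{pmatrix} f\\ g\end{pmatrix};
\end{equation}
see \cite{BGL}. Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ has rank $m$, and $C$ is symmetric positive semi-definite. Throughout, $R_A$ is a fixed SPD matrix with
\begin{equation}\label{HA}
(1-\delta)R_A^{-1}\le A\le R_A^{-1},\qquad 0<\delta<1,
\end{equation}
such as a symmetric multigrid cycle, and $S=BR_AB\T+C$. One step of the method of Bank, Welfert and Yserentant \cite{BWY} reads
\begin{equation}\label{BWY}
\begin{aligned}
u^{k+1/2}&=u^k+R_A(f-Au^k-B\T p^k),\\
p^{k+1}&=p^k+d^k,\qquad Sd^k\approx b^k:=Bu^{k+1/2}-Cp^k-g,\\
u^{k+1}&=u^k+R_A(f-Au^k-B\T p^{k+1}).
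\end{aligned}
\end{equation}
We write $x^k=S^{-1}b^k$ for the exact inner solution and $\eps^k=x^k-d^k$ for the inner error. Let $\gamma\in(0,1)$ be a bound on the ratio $\|\eps^k\|_S/\|x^k\|_S$.

Two kinds of convergence results are available. The first kind asks for an accurate inner solver. For $C=0$, convergence was proved in \cite{BWY} when $\gamma<1/3$. Tong and Sameh \cite{TS} obtained
\begin{equation}\label{TS}
\text{convergence if }\gamma(1+2\delta)<1,\qquad\text{the rate $\delta$ if }\gamma(2+\delta)\le\delta .
\end{equation}
These results need only $\rho(I-R_AA)\le\delta$. They allow the inner solver to vary, since they use norms that do not depend on it.

The second kind replaces accuracy by a sign condition. Let $\bar R_A=2R_A-R_AAR_A$ and $\bar S=B\bar R_AB\T+C$. For $R_A^{-1}>A$ and $d^k=R_Sb^k$ with a fixed SPD matrix $R_S$, Chen and Wu \cite{CW} showed that \emph{every} $\gamma<1$ suffices if $R_S^{-1}\ge S$ and $\delta<1/2$, or if $R_S^{-1}\ge\bar S$ and $\delta<(\sqrt5-1)/2$. Their norm contains $R_S$, and scaling $R_S$ requires an eigenvalue estimate. The later norm analysis of Notay \cite{Notay} also concerns stationary iterations.

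The condition $R_S^{-1}\ge S$ says that the inner solver does not overcorrect. The conjugate gradient (CG) method has this property without any scaling, but it is not a fixed linear operator. We therefore ask what the sign condition is worth when the inner solver varies. Call a run of \eqref{BWY} \emph{admissible} if, for all $k$,
\begin{equation}\label{HS}
(d^k,\eps^k)_S\ge0,\qquad \|\eps^k\|_S\le\gamma\|x^k\|_S ,
\end{equation}
and \emph{Galerkin} if in addition $(d^k,\eps^k)_S=0$. Preconditioned CG started from zero gives a Galerkin run, whatever the preconditioners and numbers of steps, as long as the error is reduced by the factor $\gamma$. So does any solver of that accuracy followed by an exact line search. The corrections $d^k=R_{S,k}b^k$, with symmetric matrices $(1-\gamma)S^{-1}\le R_{S,k}\le S^{-1}$, give an admissible run.

We determine the worst-case convergence factor $\rho_*$ over all systems and all admissible runs (Theorem \ref{thm:BWY}). In particular,
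\begin{equation}\label{main}
\rho_*<1\iff\gamma^2\delta(2+3\delta)<1,\qquad\quad
\rho_*=\delta\iff\gamma^2(3+2\delta)\le\delta^2 .
\end{equation}
Both conditions are strictly weaker than their counterparts in \eqref{TS}, because
\[
(1+2\delta)^2-\delta(2+3\delta)=(2+\delta)^2-(3+2\delta)=(1+\delta)^2 ,
\]
and they hold for every $C\ge 0$. For $\delta\le1/3$, a single CG step with any fixed SPD preconditioner is enough. For $\delta>1/3$ some accuracy is necessary. Neither of the two BWY results of \cite{CW} extends to a varying $R_S$ (Remark \ref{rem:CW}).

We next treat the inexact Uzawa method (IUM) considered in \cite{CW},
\begin{equation}\label{IUM}
\begin{aligned}
u^{k+1}&=u^k+\bar R_A(f-Au^k-B\T p^k),\\
p^{k+1}&=p^k+d^k,\qquad \bar Sd^k\approx b^k:=Bu^{k+1}-Cp^k-g .
\end{aligned}
\end{equation}
For this method $\bar S$ replaces $S$ in the definition of $x^k$ and in \eqref{HS}. All admissible runs converge if and only if $4\gamma^2\delta^2<(1-\delta^2)^2(1+2\delta^2)$ (Theorem \ref{thm:IUM}).

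Finally we show how to remove the accuracy requirement from the BWY method. Known ways of handling variable solvers in Uzawa-type methods shorten the step. Hu and Zou \cite{HZ01,HZ06} and Ito, Xiang and Zou \cite{IXZ} damp the inner correction, and Chen, Guo and Wei \cite{CGW} combine a step size restriction with a gradual update of the preconditioner. We keep the full step and add one vector to the Galerkin space, namely $w^{k-1}=\sum_{j<k}\beta^{k-1-j}d^j$ with $0\le\beta<1$. Then all such runs converge, for every $\gamma<1$, if and only if
\[
\delta\le\frac1{2-\beta}.
\]
For $\beta=\delta$ the convergence factor is at most $1-(1-\delta)(1-\gamma^2)/10$. In contrast, keeping the last $J$ corrections cannot guarantee convergence for every $\gamma<1$ once $\delta>(J+1)/(J+3)$.

Several ideas come from elsewhere. Summing quadratic inequalities against a multiplier is the method of integral quadratic constraints \cite{MR,LRP}. If $C=0$ and $A=(1-\delta)R_A^{-1}$, then \eqref{BWY} gives $x^{k+1}=\eps^k+\delta(\eps^k-\eps^{k-1})$. This is an inertial iteration, and in this special case the constant $1/3$ is that of Alvarez and Attouch \cite{AA}. Sufficient conditions for linear convergence of inertial iterations are given in \cite{MFP}, and rotations are used to test sharpness in \cite{CP}. Worst cases for CG with variable preconditioning are constructed in \cite{KL}, and augmenting CG by earlier directions is a standard device \cite{EG}. The main additional difficulty here is that the spectrum of $R_AA$ is spread out and is coupled arbitrarily to $B$ and $C$.

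All our necessity statements refer to classes of runs in which the search space may change freely. We do not claim that they remain sharp for CG with one fixed preconditioner.

For an SPD matrix $M$ we write $(v,w)_M=(Mv,w)$ and $\|v\|_M^2=(v,v)_M$. The outer error $e_k\ge0$ is defined by
\[
e_k^2=\|u-u^k\|_{R_A^{-1}}^2+\|p-p^k\|_S^2 ,
\]
with $\bar R_A,\bar S$ in place of $R_A,S$ for the IUM. The factor $\rho_*$ is the supremum of $\limsup_k e_k^{1/k}$ over all data satisfying \eqref{HA} and all admissible runs of \eqref{BWY}. Constants $K$ never depend on the matrices, their sizes, or the run.

Section 2 reduces both methods to a scalar inequality and solves it. Section 3 deals with the recycling of earlier corrections.

\section{Convergence analysis}
We first give one sufficient condition for convergence and one construction of slow runs. We then show that the two match for each method.

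\subsection{Error equations and symbols}
Subtracting the solution, we may take $f=0$ and $g=0$. After a change of bases, $R_A=I$ and $S=I$ for the BWY method, and $\bar R_A=I$ and $\bar S=I$ for the IUM. Since $I-\bar R_AA=(I-R_AA)^2$, in both cases $E=I-A$ satisfies
\[
0\le E\le\eta I,\qquad BB\T+C=I,\qquad
\eta=\begin{cases}\delta&\text{(BWY)},\\ \delta^2&\text{(IUM)}.\end{cases}
\]
Besides $p^{k+1}=p^k+d^k$ and $x^k=d^k+\eps^k$, the iterations read
\begin{align}
u^{k+1}&=Eu^k-B\T p^{k+1},&\eps^k&=Bu^{k+1}-Cp^{k+1}&&\text{(BWY)},\label{errBWY}\\
u^{k+1}&=Eu^k-B\T p^{k},&x^k&=Bu^{k+1}-Cp^{k}&&\text{(IUM)}.\label{errIUM}
\end{align}

Introduce the formal power series $\hat\eps=\sum_{k\ge0}\eps^kz^k$, and likewise $\hat x$ and $\hat d$. Let $U=\sum_{k\ge0}u^{k+1}z^k$ and $P=\sum_{k\ge0}p^{k+1}z^k$. For the BWY method
\begin{equation}\label{U}
U=(I-zE)^{-1}(Eu^0-B\T P),
\end{equation}
and for the IUM the same holds with $p^0+zP$ in place of $P$. Put $\Phi=C+B(I-zE)^{-1}B\T$ and
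\begin{align*}
\Psi&=\Phi,&h&=B(I-zE)^{-1}Eu^0&&\text{(BWY)},\\
\Psi&=(1-z)I+z\Phi,&h&=B(I-zE)^{-1}Eu^0+(I-\Phi)p^0&&\text{(IUM)}.
\end{align*}
Then $\hat\eps=h-\Psi P$ and $\hat d=(1-z)P-p^0$. With $G=I-(1-z)\Psi^{-1}$ and $h_0=(1-z)\Psi^{-1}h-p^0$ we obtain
\begin{equation}\label{transfer}
P=\Psi^{-1}(h-\hat\eps),\qquad \hat x=G\hat\eps+h_0,\qquad \hat d=(G-I)\hat\eps+h_0 .
\end{equation}

For $|z|<1/\delta$ and $0\le\alpha\le t\le\eta$, define the scalars
\[
\varphi=\frac{1-\alpha z}{1-tz},\qquad
\psi=\begin{cases}\varphi&\text{(BWY)},\\ 1-z+z\varphi&\text{(IUM)},\end{cases}\qquad
\chi(z;t,\alpha)=1-\frac{1-z}{\psi}.
\]
We call the numbers $\chi$ the \emph{symbols} at $z$. Let $W(z)$ be the set of all values of $\varphi$.

\begin{lemma}\label{lem:range}
Let $|z|\le r<1/\delta$. The set $W(z)$ is the convex hull of $\{(1-tz)^{-1}:0\le t\le\eta\}$, and each of its boundary points is obtained with $\alpha=0$ or with $t=\eta$. For every unit vector $\xi\in\mathbb C^m$, the number $\xi^*\Psi(z)\xi$ is one of the values of $\psi$. Moreover $|\psi|\ge(1-\delta r)^2/2$, and hence $\|\Psi(z)^{-1}\|\le2/(1-\delta r)^2$.
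\end{lemma}
\begin{proof}
The curve $t\mapsto(1-tz)^{-1}$ is a circular arc or a segment starting at $1$. Its convex hull is the union of the chords issuing from $1$, and $\alpha\in[0,t]$ parametrizes the chord ending at $(1-tz)^{-1}$. The hull is bounded by the arc and by the chord with $t=\eta$.

Expand $B\T\xi$ in eigenvectors of $E$. Since $BB\T+C=I$, the number $\xi^*\Phi\xi$ is a convex combination of points of the curve; the term $\xi^*C\xi$ is the weight of $t=0$.

We have $|1-tz|\le2$ and $|1-\alpha z|\ge1-\delta r$, which gives the bound on $\psi$ for the BWY method. For the IUM,
\[
(1-tz)\psi=1-tz+(t-\alpha)z^2=(1-\zeta_1z)(1-\zeta_2z).
\]
If the $\zeta_i$ are real they lie in $[0,t]$, and otherwise their modulus is $\sqrt{t-\alpha}$. In both cases $|\zeta_i|\le\delta$, and the bound follows.
\end{proof}

The next lemma reduces convergence to an inequality for the symbols.

\begin{lemma}\label{lem:crit}
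Let $1<r<1/\delta$ and $1\le\Gamma<\gamma^{-2}$. Let $M(z)=\sum_jM_jz^j$ have real coefficients and be holomorphic near the disc $|z|\le r$. Assume that all symbols on $|z|=r$ satisfy
\begin{equation}\label{scalar}
|\chi|^2+2\re\big(M(z)(\chi-1)\big)\le\Gamma .
\end{equation}
Then every run with
\begin{equation}\label{iqc}
\|\eps^k\|\le\gamma\|x^k\|,\qquad \Big(\eps^k,\sum_{j=0}^kM_jd^{k-j}\Big)\ge0\qquad(k\ge0)
\end{equation}
satisfies $e_k\le Kr^{-k}e_0$, where $K$ depends only on $\delta,\gamma,r,\Gamma$ and $M$.
\end{lemma}
\begin{proof}
Fix $|z|=r$. Let $v=\Psi\xi$ with $\|\xi\|=1$, and write $v=\psi\xi+\xi'$ with $\xi'\perp\xi$. By Lemma \ref{lem:range}, $\chi=1-(1-z)/\psi$ is a symbol. We have $Gv=\chi\psi\xi+\xi'$ and $v^*(G-I)v=(\chi-1)|\psi|^2$. Therefore
\begin{equation}\label{matrix}
\|Gv\|^2+2\re\big(M\,v^*(G-I)v\big)\le\Gamma|\psi|^2+\|\xi'\|^2\le\Gamma\|v\|^2 .
\end{equation}
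As $\Psi$ is invertible, this inequality holds for all $v$.

Now fix $N$ and modify the run by solving the inner systems exactly for $k>N$. This preserves \eqref{iqc} and the iterates up to index $N+1$. The series $\hat\eps$ becomes a polynomial, so all series in \eqref{U} and \eqref{transfer} are holomorphic in $|z|<1/\delta$. On $|z|=r$ we have $\|G\|\le K$ and $\|h\|+\|h_0\|\le Ke_0$. By \eqref{iqc},
\[
0\le\sum_{k\ge0}r^{2k}\Big[\|x^k\|^2-\gamma^{-2}\|\eps^k\|^2+2\Big(\eps^k,\sum_{j=0}^kM_jd^{k-j}\Big)\Big].
\]
Put $Z^2=\sum_kr^{2k}\|\eps^k\|^2$. Parseval's identity on $|z|=r$, together with \eqref{transfer} and \eqref{matrix}, gives
\[
(\gamma^{-2}-\Gamma)Z^2\le Ke_0Z+Ke_0^2 .
\]
Thus $Z\le Ke_0$. By \eqref{transfer} and \eqref{U}, the $L^2$ means of $P$ and $U$ on $|z|=r$ are at most $Ke_0$. Their coefficients of index $N$ then give $e_{N+1}\le Kr^{-N-1}e_0$, with $K$ independent of $N$.
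\end{proof}

For an admissible run, \eqref{iqc} holds with any constant $M=a\ge0$. Slow runs will be built from rotations. We identify $\mathbb C^N$ with $\mathbb R^{2N}$.

\begin{lemma}\label{lem:orbit}
Let $z_1,\dots,z_N$ have a common modulus $r\in(0,1/\delta)$. Let $t_j\in[0,\eta]$, let $\omega_j>0$ with $\sum_j\omega_j=1$, and put $\chi_j=\chi(z_j;t_j,0)$. There are data satisfying \eqref{HA}, with $n=m=2N$, and a run such that
\[
\eps^k=\big(\sqrt{\omega_j}\,z_j^{-k}\big)_j,\qquad x^k=\big(\chi_j\eps^k_j\big)_j,\qquad e_k=r^{-k}e_0>0 .
\]
In particular, the run is Galerkin if $\sum_j\omega_j\re\chi_j=1$ and $\gamma^2\sum_j\omega_j|\chi_j|^2\ge1$.
\end{lemma}
\begin{proof}
Take $B=I$, $C=0$, $E=\operatorname{diag}(t_j)$ and $A=I-E$. For the BWY method take $R_A=I$ and
\[
u_j^{k+1}=\eps_j^k,\qquad p_j^{k+1}=-(1-t_jz_j)\eps^k_j .
\]
For the IUM take $R_A=(I+E^{1/2})^{-1}$, so that $\bar R_A=I$, and
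\[
u_j^{k+1}=x_j^k,\qquad p_j^k=-(1-t_jz_j)x_j^k .
\]
These formulas make sense for all integers $k$. Substitution verifies \eqref{errBWY} or \eqref{errIUM}, and $p^{k+1}-p^k=x^k-\eps^k$. Finally, $\|x^k\|^2=\|\eps^k\|^2\sum_j\omega_j|\chi_j|^2$ and $(d^k,\eps^k)=\|\eps^k\|^2\sum_j\omega_j(\re\chi_j-1)$.
\end{proof}

\begin{remark}
A Galerkin step with $x=x^k\neq0$ and $d=d^k$ is exactly one CG step with the SPD preconditioner $dd\T/(d,x)+I-xx\T/\|x\|^2$, since this matrix maps $x$ to $d$. Compare \cite{KL}.
\end{remark}

\subsection{Convergence of the BWY method}
Let $q(z)=\chi(z;\delta,0)=(1+\delta)z-\delta z^2$, and note that $\chi(r;0,0)=r$. Put
\[
\mathcal C_r=\{r\}\cup\{q(z):|z|=r\}.
\]
These symbols come from the two ends of the spectrum of $E$. They control all the others.

\begin{lemma}\label{lem:ends}
Let $1<r<1/\delta$, $a\ge0$ and $\Gamma\ge1$. If
\begin{equation}\label{line}
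|\chi|^2+2a(\re\chi-1)\le\Gamma
\end{equation}
holds on $\mathcal C_r$, then it holds for all BWY symbols on $|z|=r$.
\end{lemma}
\begin{proof}
Put $F=1-\chi=(1-z)/\varphi$ and $c=1+a$. Then \eqref{line} reads
\[
\Gamma-1+2c\re F-|F|^2\ge0 ,
\]
which confines $F$ to a disc. By the maximum principle in the variable $\varphi$, it suffices to consider the boundary of $W(z)$. On the part $\alpha=0$ the quantity $F$ is affine in $t$, so only $t=0$ and $t=\delta$ matter there. Since $t=0$ gives the same $\varphi$ as $\alpha=t=\delta$, we are left with $t=\delta$ and $0\le\alpha\le\delta$.

Let $y=\re z$. After multiplication by $|1-\alpha z|^2$, we must show that
\[
Q=(\Gamma-1)|1-\alpha z|^2+2c\re\big[(1-z)(1-\delta z)(1-\alpha\bar z)\big]-|1-z|^2|1-\delta z|^2
\]
is nonnegative for $(y,\alpha)\in[-r,r]\times[0,\delta]$. This is a polynomial of degree two in $(y,\alpha)$, with quadratic part
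\[
4a\delta\,y^2-2\big[\Gamma-1+c(1+\delta r^2)\big]\alpha y+(\Gamma-1)r^2\alpha^2 .
\]
That form is indefinite, because $[\Gamma-1+c(1+\delta r^2)]^2>4a\delta r^2(\Gamma-1)$ by the arithmetic--geometric mean inequality. So $Q$ attains its minimum on the boundary of the rectangle.

For $\alpha=0$ we have $\chi=q(z)\in\mathcal C_r$. For $\alpha=\delta$ we have $\chi=z$, and the left side of \eqref{line} is largest at $z=r\in\mathcal C_r$. For $y=\pm r$ the quantity $F$ is real and monotone in $\alpha$, so it lies between two points of the disc. Hence $Q\ge0$.
\end{proof}

For $1<r\le1/\delta$ define
\begin{equation}\label{Gamma}
\Gamma(r)=\max\Big\{Y:\ (1,Y)\in\operatorname{conv}\big\{(\re\chi,|\chi|^2):\chi\in\mathcal C_r\big\}\Big\}.
\end{equation}
This is the convex hull of the point $(r,r^2)$ and a parabolic arc. Indeed, for $|z|=r$ and $y=\re z$,
\begin{equation}\label{XY}
\begin{aligned}
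X(y)&:=\re q=(1+\delta)y-\delta(2y^2-r^2),\\
Y(y)&:=|q|^2=r^2\big[(1+\delta)^2+\delta^2r^2-2\delta(1+\delta)y\big].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:Gamma}
For $1<r\le1/\delta$ we have $\Gamma(r)\ge1$, and there is $a\ge0$ such that \eqref{line} holds on $\mathcal C_r$ with $\Gamma=\Gamma(r)$. The point $(1,\Gamma(r))$ is a convex combination of at most two of the points in \eqref{Gamma}. The function $\Gamma$ is strictly increasing, and $\Gamma(1/\delta)=(3+2\delta)/\delta^2$.
\end{lemma}
\begin{proof}
Since $q(-r)<1<r$, the hull has a non-vertical supporting line at $(1,\Gamma(r))$. This gives \eqref{line} for some real $a$, and also the statement about two points. Jensen's inequality gives $\Gamma(r)\ge1$. The point $q(-r)$ has the largest modulus in $\mathcal C_r$, so $|q(-r)|^2\ge\Gamma(r)$. Inserting this point into \eqref{line} shows that $a\ge0$.

Inequality \eqref{line} is an upper bound for $|\chi+a|$. By the maximum principle for $q+a$, it holds strictly on $\mathcal C_{r'}$ when $1<r'<r$. Hence $\Gamma(r')<\Gamma(r)$.

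Now let $r=1/\delta$ and $y_0=(1-\delta)/(2\delta)$. The point $(r,r^2)$ lies on the arc, at $y=(1+\delta)/(2\delta)$, and
\begin{equation}\label{Xend}
X(y)-1=2\delta(1/\delta-y)(y+y_0).
\end{equation}
As $X$ is concave, an average of points of the arc with first coordinate $1$ has mean parameter at least $-y_0$. As $Y$ is affine and decreasing, $\Gamma(1/\delta)=Y(-y_0)=(3+2\delta)/\delta^2$.
\end{proof}

We can now describe the worst case completely.

\begin{theorem}\label{thm:BWY}
Assume \eqref{HA} and consider the BWY method.
\begin{enumerate}
\item Let $\delta<\rho<1$. If $\gamma^2\Gamma(1/\rho)<1$, then every admissible run satisfies $e_k\le K\rho^ke_0$ with $K=K(\delta,\gamma,\rho)$. Otherwise there is a Galerkin run with $n=m\le4$ and $e_k=\rho^ke_0>0$.
\item If $\gamma^2\delta(2+3\delta)<1$, then
\[
\rho_*=\inf\{\rho\in(\delta,1):\gamma^2\Gamma(1/\rho)<1\}<1 .
\]
Otherwise there is a Galerkin run with $n=m=2$ that does not converge. It can be chosen to diverge geometrically if $\gamma^2\delta(2+3\delta)>1$.
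\item We have $\rho_*=\delta$ if and only if $\gamma^2(3+2\delta)\le\delta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The upper bound follows from Lemmas \ref{lem:Gamma}, \ref{lem:ends} and \ref{lem:crit}, with $r=1/\rho$ and $M=a$. For the example, apply Lemma \ref{lem:orbit} to the convex combination in Lemma \ref{lem:Gamma}.

(2) Suppose first that $\delta>1/3$, so that $y_0=(1-\delta)/(2\delta)\in(0,1)$. For $r=1$, formulas \eqref{XY} become
\begin{equation}\label{XY1}
X-1=2\delta(1-y)(y-y_0),\qquad Y=\delta(2+3\delta)-2\delta(1+\delta)(y-y_0).
\end{equation}
With $a=\delta(1+\delta)/(3\delta-1)$ this gives
\[
Y+2a(X-1)=\delta(2+3\delta)-4a\delta(y-y_0)^2 .
\]
The extra point of $\mathcal C_1$ is $1=q(1)$, so it is covered as well. If $\gamma^2\delta(2+3\delta)<1$, continuity yields $\gamma^2\Gamma(r)<1$ for $r>1$ close to $1$, and $\rho_*<1$ by (1). If $\delta\le1/3$, then \eqref{HA} also holds with any larger number in place of $\delta$. Taking one just above $1/3$ shows that $\rho_*<1$ for every $\gamma<1$.

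A run with $p^0=0$, $Bu^0=0$ and $Eu^0=\delta u^0\ne0$ has $e_k=\delta^ke_0$, so $\rho_*\ge\delta$. Together with (1), this proves the formula for $\rho_*$.

If $\gamma^2\delta(2+3\delta)\ge1$, then $\delta>1/3$. Apply Lemma \ref{lem:orbit} with $N=1$, $t_1=\delta$, $|z_1|=1$ and $\re z_1=y_0$. By \eqref{XY1} the run is Galerkin, and $e_k$ is constant. The zero $y_0$ of $X-1$ is simple and therefore persists for $r$ slightly below $1$. If the inequality is strict, then $\gamma^2Y>1$ persists too, and $e_k=r^{-k}e_0\to\infty$.

(3) If $\gamma^2\Gamma(1/\delta)\le1$, then $\gamma^2\Gamma(r)<1$ for all $r\in(1,1/\delta)$, and $\rho_*=\delta$. Otherwise, the simple zero $-y_0$ in \eqref{Xend} persists for $r$ slightly below $1/\delta$, with $\gamma^2Y>1$. Then $\rho_*\ge1/r>\delta$ by (1).
\end{proof}

\begin{remark}\label{rem:CW}
Divergence can also be produced by SPD matrices $R_{S,k}$, each of which satisfies the assumptions of \cite{CW}. Take the run of Lemma \ref{lem:orbit} with $N=1$ and $t_1=\delta$, so that $S=I$ and $\bar S=(1+\delta)I$. For $c\in\{1,1+\delta\}$ put $v^k=x^k-cd^k$. If $(d^k,v^k)>0$, then
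\[
R_{S,k}=c^{-1}\Big(I-\frac{v^k(v^k)\T}{(x^k,v^k)}\Big)
\]
is SPD, has eigenvalues independent of $k$, and satisfies $R_{S,k}^{-1}\ge cI$ and $R_{S,k}b^k=d^k$. At $r=1$, the ratio $(d^k,v^k)/\|\eps^k\|^2$ equals $2\delta(1-y)(y-y_0)$ when $c=1$. It equals $(1-y)(2y-7/4)$ when $\delta=1/2$ and $c=3/2$. Positivity persists for $r$ slightly below $1$. Thus the method can diverge for every $\delta>1/3$ with $R_{S,k}^{-1}\ge S$, and for $\delta=1/2<(\sqrt5-1)/2$ with $R_{S,k}^{-1}\ge\bar S$.
\end{remark}

\begin{remark}
The gain over the first condition in \eqref{TS} is due to the sign condition in \eqref{HS}. Without it that condition cannot be improved: $z_1=-1$ and $t_1=\delta$ give a run with $\eps^k=-x^k/(1+2\delta)$ and constant $e_k$.
\end{remark}

\subsection{Convergence of the inexact Uzawa method}
Put $\tau=\delta^2$ and
\[
\Gamma_0=\frac{4\tau}{(1-\tau)^2(1+2\tau)},\qquad
\sigma=5\tau-1-2\tau^2,\qquad
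\kappa=\frac{\tau(3-\tau)}{1+\tau},\qquad
\nu=\frac{\sigma^2}{4\tau}.
\]
Direct calculation gives
\begin{equation}\label{ids}
1-\frac1{\Gamma_0}=\frac{(1+\tau)\sigma}{4\tau},\qquad \sigma=(1+\tau)(2\kappa-1),\qquad \tau<\kappa<1 .
\end{equation}
Moreover $\sigma>0$ if and only if $\tau>(5-\sqrt{17})/4$.

\begin{lemma}\label{lem:IUM}
Assume $\sigma>0$ and let $a=\Gamma_0(1-\kappa)/(2\kappa-1)$. Then all IUM symbols on $|z|=1$ satisfy $|\chi|^2+2a(\re\chi-1)\le\Gamma_0$.
\end{lemma}
\begin{proof}
By the maximum principle in $\varphi$, it suffices to take $\alpha=0$ or $t=\tau$. We have $1/\chi=1+v$ with $v=(\bar z-1)/\varphi$. Divide the claimed inequality by $(2a+\Gamma_0)|\chi|^2$. By \eqref{ids} it becomes
\[
|v|^2+2\kappa\re v+\nu\ge0 .
\]
Let $s=|1-z|^2$. Then $|1-tz|^2=(1-t)^2+ts$, and
\begin{equation}\label{rev}
2|1-\alpha z|^2\re v=-s\,(1+t+t\alpha-3\alpha+\alpha s).
\end{equation}
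After multiplication by $|1-\alpha z|^2$, we must therefore show that
\[
Q=(t-\kappa\alpha)s^2-\big[\ell(t)-\alpha(\kappa(3-t)+\nu)\big]s+\nu(1-\alpha)^2\ge0
\]
for $s\ge0$, where $\ell(t)=\kappa(1+t)-(1-t)^2$. Note that $\ell(\tau)=\sigma$.

Let $\alpha=0$. The function
\[
\ell(t)/\sqrt t=-(1-\kappa)t^{-1/2}+(2+\kappa)t^{1/2}-t^{3/2}
\]
increases on $(0,\tau]$, because $2+\kappa\ge3\tau$. Hence $\ell(t)\le\sigma\sqrt{t/\tau}=2\sqrt{t\nu}$, and $Q\ge0$.

Let $t=\tau$. Put $\mu=\kappa/\tau\ge1$ and
\[
\lambda=\frac{\kappa(3-\tau)+\nu}{\sigma}=\frac{\kappa\mu}{2\kappa-1}+\frac{(1+\tau)(2\kappa-1)}{4\tau}.
\]
Since $0<2\kappa-1<\kappa$ and $1+\tau\ge2\tau$, we have
\begin{equation}\label{lam}
\lambda\ge\mu,\qquad 2\lambda-\mu\ge\frac{\mu}{2\kappa-1}+(2\kappa-1)\ge2 .
\end{equation}
Now $Q=\tau(1-\mu\alpha)s^2-\sigma(1-\lambda\alpha)s+\nu(1-\alpha)^2$, and $1-\mu\alpha\ge1-\kappa>0$. If $\lambda\alpha\ge1$, all coefficients are nonnegative. Otherwise, since $\sigma^2=4\tau\nu$, it suffices to show that
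\[
(1-\mu\alpha)(1-\alpha)^2-(1-\lambda\alpha)^2=\alpha\big[(2\lambda-\mu-2)+(1+2\mu-\lambda^2)\alpha-\mu\alpha^2\big]
\]
is nonnegative for $0\le\alpha\le1/\lambda$. The bracket is concave in $\alpha$. It is nonnegative at $\alpha=0$ by the second inequality in \eqref{lam}. It is nonnegative at $\alpha=1/\lambda$ by the first one, as the left side shows.
\end{proof}

\begin{theorem}\label{thm:IUM}
Assume \eqref{HA} and consider the IUM. If
\begin{equation}\label{condIUM}
4\gamma^2\delta^2<(1-\delta^2)^2(1+2\delta^2),
\end{equation}
then there are $K$ and $\rho<1$, depending only on $\delta$ and $\gamma$, such that every admissible run satisfies $e_k\le K\rho^ke_0$. Otherwise there is a Galerkin run with $n=m=2$ that does not converge. In particular, every $\gamma<1$ suffices if and only if
\[
\delta\le\tfrac12\sqrt{5-\sqrt{17}}\approx0.468 .
\]
\end{theorem}
\begin{proof}
Condition \eqref{condIUM} says that $\gamma^2\Gamma_0<1$. If $\sigma\le0$, increase $\delta$ until $\sigma$ is small and positive; by \eqref{ids} we still have $\gamma^2\Gamma_0<1$. Choose $\Gamma\in(\Gamma_0,\gamma^{-2})$. The symbols are continuous in $(z,t,\alpha)$, so Lemma \ref{lem:IUM} gives \eqref{scalar} with $M=a$ on a circle of some radius $r>1$. Lemma \ref{lem:crit} applies.

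Conversely, let $\gamma^2\Gamma_0\ge1$, so that $\sigma>0$. Take $t=\tau$, $\alpha=0$ and $|z|=1$ with $s=|1-z|^2=\sigma/(2\tau)\in(0,4)$. By \eqref{rev}, $\re v=-(1+\tau)s/2$, and so
\[
|v|^2+\re v=\tfrac s2(2\tau s-\sigma)=0 .
\]
Thus $|1/\chi|^2=\re(1/\chi)=1-(1+\tau)\sigma/(4\tau)=1/\Gamma_0$. This means $\re\chi=1$ and $|\chi|^2=\Gamma_0$, and Lemma \ref{lem:orbit} gives the run.
\end{proof}

\begin{remark}
The symmetrized inexact Uzawa method of \cite{CW} is obtained from \eqref{IUM} by regrouping the two sweeps of $R_A$; see \cite[Section 2.3]{CW}. Hence \eqref{condIUM} is also the exact condition for that method when its inner solver is applied to $\bar S$.
\end{remark}

\section{Recycling earlier corrections}
We return to the BWY method. Fix $0\le\beta<1$ and set
\[
w^{-1}=0,\qquad w^k=\beta w^{k-1}+d^k .
\]
A Galerkin run is called \emph{$\beta$-recycled} if also $(\eps^k,w^{k-1})_S=0$ for all $k$. Such a run can be obtained from any inner solver with reduction factor $\gamma$. If the solver returns $\tilde d$, let $d^k$ be the Galerkin approximation of $x^k$ from $\operatorname{span}\{\tilde d,w^{k-1}\}$. This does not increase the inner error. It costs the product $S\tilde d$ and a $2\times2$ solve, since $Sw^k$ can be updated along with $w^k$.

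Write $F=1-\chi=(1-z)/\varphi$ and $L=1+M$. Then \eqref{scalar} becomes
\begin{equation}\label{scalarL}
|F|^2-2\re(LF)\le\Gamma-1 .
\end{equation}
In a $\beta$-recycled run, $\eps^k$ is orthogonal to $d^k$, $w^{k-1}$ and $w^k$, and $\hat w=\hat d/(1-\beta z)$. Hence \eqref{iqc} holds whenever $L$ is a real linear combination of $1$, $1/(1-\beta z)$ and $z/(1-\beta z)$.

For $z=e^{i\theta}$ we have $1-z^2=-2iz\sin\theta$, and therefore
\begin{equation}\label{trig}
\re\big[(1-z^2)(1-tz)(1-\beta\bar z)\big]=2\sin^2\theta\,(1+\beta t-2t\cos\theta).
\end{equation}

\begin{theorem}\label{thm:rec}
Assume \eqref{HA} and let $0\le\beta<1$. If $\delta\le1/(2-\beta)$, then for every $\gamma<1$ there are $K$ and $\rho<1$, depending only on $\delta,\gamma,\beta$, such that every $\beta$-recycled run satisfies $e_k\le K\rho^ke_0$. If $\delta>1/(2-\beta)$, then for some $\gamma<1$ there is a $\beta$-recycled run that diverges geometrically.
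\end{theorem}
\begin{proof}
Put $L_r(z)=(1+z/r)/(1-\beta z)$.

Let $\delta\le1/(2-\beta)$, $|z|=1$ and $z\neq\pm1$. The number $\re(L_1F)$ has the sign of $\re(L_1(1-z)\bar\varphi)$, which is real-linear in $\varphi$. For $\varphi=(1-tz)^{-1}$ with $0\le t\le\delta$, it has the sign of \eqref{trig} and is positive. By Lemma \ref{lem:range} it is therefore positive for all $\varphi\in W(z)$.

So, on the compact set of parameters $(z,t,\alpha)$ with $|z|=1$, the function $\re(L_1F)$ is nonnegative and vanishes only where $z=\pm1$. At $z=1$ we have $F=0$, and at $z=-1$ we have $2\le F\le4$. At all these points $|F|^2-4\re F\le0$. By compactness, for a sufficiently large $a$ the multiplier $L=2+aL_1$ satisfies
\[
|F|^2-2\re(LF)<\gamma^{-2}-1\qquad\text{on }|z|=1 .
\]
By continuity, \eqref{scalarL} holds on a circle of some radius $r>1$ with some $\Gamma\in[1,\gamma^{-2})$. Lemma \ref{lem:crit} applies.

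Now let $\delta>1/(2-\beta)$ and $F(z)=(1-z)(1-\delta z)$. By \eqref{trig}, $\re(L_1F)$ changes sign on the unit circle at $\cos\theta=(1+\beta\delta)/(2\delta)<1$. At that point
\[
\re F=(1-\cos\theta)(1-\delta-2\delta\cos\theta)=-\delta(1+\beta)(1-\cos\theta)<0 .
\]
Hence, for $r<1$ close to $1$, there is $z_1$ with $|z_1|=r$, $\re(L_rF)(z_1)=0$ and $\re F(z_1)<0$. At $z_2=-r$ we have $L_r=0$ and $F>0$. Choose weights with $\omega_1\re F(z_1)+\omega_2F(z_2)=0$, and take the run of Lemma \ref{lem:orbit} with $t_1=t_2=\delta$.

The vectors $w^k=(d^k_j/(1-\beta z_j))_j$ satisfy $w^k=\beta w^{k-1}+d^k$. Our choices give
\[
(\eps^k,d^k)=0,\qquad(\eps^k,w^k+w^{k-1}/r)=0 ,
\]
and so $(\eps^k,w^{k-1})=0$. The ratio $\|\eps^k\|/\|x^k\|$ is a constant less than $1$.

It remains to start from an empty memory. Replace $p^0$ by $p^0-\beta w^{-1}$ and $d^0$ by $w^0$, and then set $w^{-1}=0$. This changes none of $p^1,u^1,\eps^0,w^0$. The first step is still a Galerkin step with reduction factor less than $1$, because $w^0\ne0$ is orthogonal to $\eps^0$.
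\end{proof}

For $\beta=0$ only the previous correction is kept. The threshold is then exactly $1/2$, the same number that appears in \cite{CW} for a fixed $R_S$ with $R_S^{-1}\ge S$. The choice $\beta=\delta$ works for every $\delta<1$ and gives an explicit rate. Recall that $\delta$ need only be an upper bound for $\rho(I-R_AA)$.

\begin{theorem}\label{thm:rate}
Assume \eqref{HA} and let $\beta=\delta$. For every $\gamma<1$, every $\beta$-recycled run satisfies
\[
e_k\le K(\delta,\gamma)\,\rho^k e_0,\qquad\rho=1-\tfrac1{10}(1-\delta)(1-\gamma^2).
\]
\end{theorem}
\begin{proof}
Take $r=1/\rho$, $L=4/(1-\delta z)$ and $\Gamma=1+\vartheta$ with $\vartheta=1-\gamma^2$. Then $1<r<1/\delta$ and $\Gamma<\gamma^{-2}$. Let $|z|=r$ and $s=|1-z|^2$. Multiplied by $|\varphi|^2$, inequality \eqref{scalarL} reads
\[
2\re\big(L(1-z)\bar\varphi\big)+\vartheta|\varphi|^2\ge s .
\]
Since $|\varphi|^2\ge2\re\varphi-1$, it suffices to prove this with $2\re\varphi-1$ in place of $|\varphi|^2$. The resulting inequality is affine in $\varphi$, so we may take $\varphi=(1-tz)^{-1}$. Multiplied by $|1-tz|^2$, it becomes
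\[
H(t):=2\re\big(L(1-z)(1-tz)\big)+\vartheta(1-t^2r^2)-s|1-tz|^2\ge0 .
\]
The function $H$ is concave, so we only need $t=0$ and $t=\delta$. We use $2-2\re z=s-(r^2-1)$ and $1-\delta r\le|1-\delta z|\le2$ to get
\begin{align*}
H(0)&=4\,\frac{(1+\delta)s-(1-\delta)(r^2-1)}{|1-\delta z|^2}+\vartheta-s
\ \ge\ \vartheta-\frac{4(1-\delta)(r^2-1)}{(1-\delta r)^2},\\
H(\delta)&=(4-|1-\delta z|^2)s-4(r^2-1)+\vartheta(1-\delta^2r^2)
\ \ge\ \vartheta(1-\delta^2r^2)-4(r^2-1).
\end{align*}
As $(1-\delta r)^2/(1-\delta)\le1-\delta^2r^2$, both are nonnegative provided that
\[
4(1-\delta)(1-\rho^2)\le\vartheta(\rho-\delta)^2 .
\]
The left side is at most $0.8\,\vartheta(1-\delta)^2$, and the right side is at least $0.81\,\vartheta(1-\delta)^2$. Lemma \ref{lem:crit} completes the proof.
\end{proof}

A more familiar strategy keeps a window of recent corrections. No window of fixed length can do what the single vector $w^{k-1}$ does.

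\begin{theorem}\label{thm:window}
Let $J\ge0$ be an integer and let $(J+1)/(J+3)<\delta<1$. For some $\gamma<1$ there are data satisfying \eqref{HA} and a geometrically divergent Galerkin run of the BWY method with $(\eps^k,d^{k-j})_S=0$ for $0\le j\le\min\{J,k\}$.
\end{theorem}
\begin{proof}
Let $F(z)=(1-z)(1-\delta z)$, and let $\mathcal K_r\subset\mathbb R^{J+1}$ be the convex hull of the vectors $(\re(z^jF(z)))_{j=0}^J$ with $|z|=r$. We claim that $0$ is an interior point of $\mathcal K_1$.

Suppose not. Then there are real numbers $c_j$, not all zero, with $\sum_jc_j\re(z^jF)\ge0$ for all $z=e^{i\theta}$. The Dirichlet kernels $D_j=\sum_{|l|\le j}z^l$ satisfy $\re(z^j(1-z))=(1-\cos\theta)D_j$. Hence
\[
T=\sum_{j=0}^Jc_j(D_j-\delta D_{j+1})
\]
is a nonzero, nonnegative, even trigonometric polynomial of degree at most $J+1$. By the Fej\'er--Riesz theorem, $T=|\sum_{l=1}^Nv_lz^l|^2$ with $N=J+2$ and real $v_l$.

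Define a linear functional on even trigonometric polynomials by $\Lambda(D_j)=\delta^{-j}$. Then $\Lambda(T)=0$. Also $\Lambda(1)=1$, and $\Lambda(2\cos l\theta)=(1-\delta)\delta^{-l}$ for $l\ge1$. Put $y_0=0$, $y_l=v_l+y_{l-1}/\delta$ and $\Delta_l=y_l-y_{l-1}$. We find
\begin{align*}
\Lambda(T)&=\sum_lv_l^2+(1-\delta)\sum_{i<l}\delta^{i-l}v_iv_l
=\sum_l(y_l-y_{l-1}/\delta)\Delta_l\\
&=\frac{1+\delta}{2\delta}\sum_l\Delta_l^2-\frac{1-\delta}{2\delta}\,y_N^2
\ \ge\ \frac{1+\delta-N(1-\delta)}{2\delta}\sum_l\Delta_l^2>0 ,
\end{align*}
where we used $y_N^2\le N\sum_l\Delta_l^2$. This contradiction proves the claim.

The support function of $\mathcal K_r$ depends continuously on $r$, so $0\in\mathcal K_r$ for some $r<1$. Write $0$ as a finite convex combination and apply Lemma \ref{lem:orbit} with all $t_i=\delta$. Then
\[
(\eps^k,d^{k-j})=-\|\eps^k\|^2\sum_i\omega_i\re\big(z_i^jF(z_i)\big)=0\qquad(0\le j\le J).
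\]
Since $F\neq0$ on $|z|=r$, the ratio $\|\eps^k\|/\|x^k\|$ is a constant less than $1$.
\end{proof}

By Theorems \ref{thm:BWY} and \ref{thm:rec}, the bound $(J+1)/(J+3)$ is the exact threshold for $J=0$ and $J=1$. For $J\ge2$ we have proved only that it is an upper bound.

\end{document}
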